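\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[table]{xcolor}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}

\title{Weighted EF1 and fPO Chore Allocations with Mixtures of Types:\\
Rank Two Is Easy, Rank Three Is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the algorithms for dividing indivisible chores among few types of agents can be extended. Disutilities are additive, and the goal is an allocation that is weighted envy-free up to one chore (wEF1) and fractionally Pareto-optimal (fPO). Garg, Murhekar and Qin find one in polynomial time for three types of agents and for two types of chores. The disutility matrices of these instances have rank at most three and two, respectively. We prove that the problem is:
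\begin{itemize}[leftmargin=*]
\item PPAD-complete when all disutility functions are convex combinations of the same three functions, even if the weights are equal. Such instances have rank at most three.
\item Solvable in strongly polynomial time, for arbitrary weights, when the rank is at most two.
\end{itemize}
So the result for two chore types extends to all instances of the same rank, while the result for three agent types does not, unless PPAD is contained in FP. The earlier hardness proof, due to Shah, uses unbounded rank. Our reduction draws a circuit in the plane and obtains negation from an odd ring of gates.
\end{abstract}

\section{Introduction}
When indivisible chores are shared, the standard targets are envy-freeness up to one chore (EF1) and Pareto-optimality (PO). If agents have unequal obligations, EF1 is replaced by its weighted version, wEF1. Following Barman, Krishnamurthy and Vaish~\cite{BKV18}, algorithms usually certify efficiency by prices. This yields the stronger property of fractional Pareto-optimality (fPO).

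For chores, progress first came through structured instances: two agents~\cite{ACIW19}, bivalued disutilities~\cite{EPS22,GMQ22,WZZ23}, three agents or two agent types~\cite{GMQ23}, and two chore types~\cite{ALRS23}. Garg, Murhekar and Qin~\cite{GMQ24} gave polynomial-time algorithms for wEF1 and fPO with three agent types and with two chore types.

The general problem has since been resolved. Mahara~\cite{Mah26} proved that wEF1 and fPO allocations always exist. Shah~\cite{Sha27} proved that finding one is PPAD-complete, even for equal weights. Polynomial-time algorithms are known for a fixed number of agents (see~\cite{Mah26,Sha27}) and when chores outnumber agents by a constant~\cite{Teh26}. It remains to understand which structure in the preferences makes the problem tractable.

The two classes in~\cite{GMQ24} have one feature in common: the disutility matrix has small rank. Low rank is a familiar model for large markets~\cite{KPSS19}, and it is less rigid than having few types. Suppose each chore consists of some lifting, some driving and some paperwork, and each agent has her own cost per hour for each activity. Then the rank is at most three, although no two agents or chores need be alike. For \emph{divisible} chores, Kroer, Mehta and Nan~\cite{KMN26} compute a competitive equilibrium in strongly polynomial time at rank two. For indivisible chores, we know of no earlier wEF1 and fPO algorithm for rank two, and of no hardness result for any constant rank. In Shah's reduction many agents have private chores, so the rank grows with the instance.

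\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c||c|c|}\hline
Instance & Rank & EF1 + fPO & wEF1 + fPO\\\hline\hline
Two chore types & $\le2$ & P \cite{ALRS23} & P \cite{GMQ24}\\\hline
Two agent types & $\le2$ & P \cite{GMQ23} & P \cite{GMQ24}\\\hline
Rank two & $\le2$ & \cellcolor{blue!20}P, Theorem~\ref{thm:two} & \cellcolor{blue!20}P, Theorem~\ref{thm:two}\\\hline
Three agent types & $\le3$ & P \cite{GMQ24} & P \cite{GMQ24}\\\hline
Mixtures of three types & $\le3$ & \cellcolor{blue!20}PPAD-c, Theorem~\ref{thm:three} & \cellcolor{blue!20}PPAD-c, Theorem~\ref{thm:three}\\\hline
General additive & any & PPAD-c \cite{Sha27} & PPAD-c \cite{Sha27}\\\hline
\end{tabular}
\caption{Complexity of finding a fair and fPO allocation of chores. P stands for polynomial time and PPAD-c for PPAD-complete. The shaded entries are new.}\label{tab}
\end{table}

\subsection{Our Contributions}
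We determine the complexity of finding a wEF1 and fPO allocation of additive chores for every bound on the rank (Table~\ref{tab}).
\begin{itemize}[leftmargin=*]
\item Mixtures of three types (Theorem~\ref{thm:three}). The problem is PPAD-complete when each disutility function is a convex combination of three common functions. This holds with equal weights, and even if the three functions nearly agree on every chore.
\item Rank two (Theorem~\ref{thm:two}). For $n$ agents with arbitrary weights and $m$ chores, the problem can be solved with $O(nm\log(n+m))$ arithmetic operations.
\end{itemize}

\paragraph{Significance.}
Theorem~\ref{thm:three} shows that the three-type algorithm of~\cite{GMQ24} depends on agents having \emph{exactly} one of the three types. Once agents may lie between the types, the problem is as hard as the general one. The theorem also brings Shah's hardness result for exact EF1 and fPO down to rank three. By Theorem~\ref{thm:two}, no smaller rank is possible unless $\mathrm{PPAD}\subseteq\mathrm{FP}$. Theorem~\ref{thm:two} covers two chore types and two agent types with one algorithm. Our lower bound needs fPO, which is the guarantee in the theorems of~\cite{GMQ24}. We do not prove hardness for PO alone.

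\paragraph{Techniques.}
At rank three, agents and chores can be viewed as points of the plane. In our instances an fPO allocation is essentially a power diagram~\cite{Aur87}, that is, a Voronoi diagram with additive offsets. We draw a circuit on a grid, place a group of agents at each gate, and read the gate's value from the group's offset. Several ingredients appear already in Shah's reduction~\cite{Sha27}. These are the encoding of values by the multipliers that support fPO, the use of two chore sizes, collectors who absorb contested small chores, and auxiliary agents through whom groups compare their workloads.

The new obstacle is negation. When a group becomes less willing to work, its neighbours can only receive more work, so all interactions are monotone. Shah overcomes this by letting every group compete with every other group, which planarity forbids. We instead give some groups a large heap of chores. Such a group can offset extra work by a lower payment for its heap, and so it negates its input. It also acquires unwanted states, in which its value is far too high or too low. We remove all of these at once by threading the negating groups on a directed ring that contains an odd number of them (Lemma~\ref{lem:ring}).

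At rank two, agents and chores lie on a line, as in~\cite{ALRS23,GMQ24,KMN26}. We cut the line into intervals by a discrete intermediate value argument, one agent at a time.

\section{Preliminaries}
There are agents $N=[n]$ with weights $w_i>0$ and chores $M=[m]$, all listed explicitly. Agent $i$ has a rational disutility $d_i(j)\ge0$ for chore $j$, and $d_i(S)=\sum_{j\in S}d_i(j)$. The \emph{rank} of the instance is the rank of the matrix $(d_i(j))$. An instance is a \emph{mixture of three types} if every $d_i$ is a convex combination of the same three nonnegative additive functions. Its rank is then at most three.

\paragraph{Fairness and efficiency notions.}
An allocation $\x=(\x_1,\dots,\x_n)$ partitions $M$. For an additive function $f$, let $f^-(S)=\min_{j\in S}f(S\setminus j)$, with $f^-(\emptyset)=0$. The allocation is \emph{wEF1} if $d_i^-(\x_i)/w_i\le d_i(\x_h)/w_h$ for all $i,h$. With equal weights this is \emph{EF1}. It is \emph{fPO} if no fractional allocation lowers one agent's disutility without raising another's. It is \emph{PO} if no integral allocation does so.

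\paragraph{Multipliers and payments.}
Multipliers $\beta_1,\dots,\beta_n>0$ define payments $p_j=\min_h\beta_hd_h(j)$. They \emph{support} $\x$ if $p_j=\beta_id_i(j)$ whenever $j\in\x_i$. The \emph{earning} of agent $i$ is $\p(\x_i)=\sum_{j\in \x_i}p_j$.

\begin{lemma}\label{lem:support}
Let all disutilities be positive. An allocation $\x$ is fPO if and only if some multipliers support it. If, in addition, $\p^-(\x_i)\le w_i\le\p(\x_i)$ for all $i$, then $\x$ is wEF1.
\end{lemma}
\begin{proof}
The first statement is standard; see~\cite[Lemma 2.2]{Mah26}. For the second, $\beta_id_i^-(\x_i)/w_i\le1\le\p(\x_h)/w_h\le\beta_id_i(\x_h)/w_h$.
\end{proof}

\paragraph{Results used in the reduction.}
An instance of \textsc{Pure-Circuit} consists of nodes and gates, and each node is the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ so that all gates are satisfied. A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if the input is a bit. This problem is PPAD-complete~\cite[Theorem 2.1]{DFHM22}.

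Finding a wEF1 and fPO allocation is a total problem~\cite{Mah26} and belongs to PPAD~\cite[Theorem 6]{Sha27}. Finally, a simple planar graph of maximum degree four can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths~\cite{Val81,TT89}.

\section{EF1 and fPO Allocations for Mixtures of Three Types}
\begin{theorem}\label{thm:three}
Finding a wEF1 and fPO allocation in a mixture of three types is PPAD-complete. Hardness holds even if all weights are equal and the three functions are positive and agree on every chore up to a factor of $1+1/\sqrt n$.
\end{theorem}

Only hardness needs proof. In this section $O(\cdot)$ hides absolute constants, the integer $L$ exceeds a sufficiently large absolute constant, and $a\pm b$ denotes a number within $b$ of $a$. We write $\cl(t)=\max\{-1,\min\{1,t\}\}$.

\subsection{Description of the Reduction}
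\begin{definition}\label{def:grid}
A \emph{grid circuit} of size $L$ is a strongly connected digraph $(V,E)$ with $V\subseteq[L]^2$ and $|V|\le L$. Each edge joins two points at distance one, and no two edges join the same pair. One simple directed cycle is the \emph{ring}. The other edges are \emph{signal edges}, and the tail of a signal edge is an \emph{input} of its head. There are three kinds of vertices.
\begin{itemize}[leftmargin=*]
\item One ring vertex is the \emph{relay}. It has no input.
\item Every other ring vertex $z$ is an \emph{inverter}, with at most one input. If it has an input $v$, it carries an equation $y_z=\cl(\sigma-\theta y_v)$ with $\theta\in\{\frac12,1,4\}$ and $\sigma\in\{-2,0,2\}$.
\item Every vertex $z$ off the ring is an \emph{averager}, with one or two inputs. Its equation says that $y_z$ is the mean of the input values. The averagers induce an acyclic graph.
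\end{itemize}
A \emph{solution} is a vector $y\in[-1,1]^V$ that satisfies every equation with error at most $L^{-2}$.
\end{definition}

The grid is bipartite, so the ring has even length. Hence \emph{the number of inverters is odd} and at least three. We now turn a grid circuit into a chore instance with equal weights.

\paragraph{Short and long edges.}
Call the ring edges, and one chosen incoming edge of each averager, \emph{short}. The other edges are \emph{long}. Each vertex has exactly one incoming short edge and at most one incoming long edge. Following short edges backwards always leads to the ring, so the short edges connect $V$. Let $r_e=30$ if $e$ is short and $r_e=40L$ if $e$ is long. Each edge has a \emph{response function}
\[
g_e(t)=\begin{cases}
30\cl(t/30)&\text{if $e$ enters an averager or the relay,}\\
\cl\big(\frac{\theta t-\sigma}{\theta+1}\big)&\text{if $e$ is a signal edge entering an inverter with parameters $\theta,\sigma$,}\\
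\psi(t)&\text{if $e$ is a ring edge entering an inverter.}
\end{cases}
\]
Here $\psi$ is the odd function that equals $0$ on $[0,10]$, $2(t-10)$ on $[10,30]$, and $40$ on $[30,\infty)$. Every $g_e$ is nondecreasing, $2$-Lipschitz and bounded by $40$ in absolute value. It equals a negative integer on $(-\infty,-30]$ and a positive integer on $[30,\infty)$.

\paragraph{Disutilities.}
Set
\begin{gather*}
\rho=L^{-2},\quad\gamma=L^{-5},\quad\eta=L^{-9},\quad\omega=L^{-26},\quad\eps=L^{-60},\quad\tau=L^{-120},\\
\kappa=L^{10},\quad F=L^{15},\quad K=L^{16},\quad A=L^{18},\quad Q=\kappa/(\rho\eps)=L^{72}.
\end{gather*}
Each agent $i$ has a position $a_i\in\mathbb R^2$. Each chore $j$ has a position $b_j\in\mathbb R^2$ and a \emph{mass} $s_j$, which is $2$ for \emph{large} chores and $\tau$ for \emph{small} chores. We define
\begin{equation}\label{eq:d}
d_i(j)=s_j\Big(1+\eps\big(\tfrac12\|b_j\|^2-\langle a_i,b_j\rangle\big)\Big).
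\end{equation}

\paragraph{Chores.}
Each inverter $v$ has a \emph{heap} of small chores of total mass $Q$ at the point $v$. For an edge $e=(v,z)$, let $\vec e=z-v$ and let $\vec e^{\,\perp}$ be a unit normal. A chore of $e$ with \emph{threshold} $t$ in \emph{lane} $k\in\{0,\dots,K\}$ is placed at
\[
v+(\tfrac12-\rho t)\,\vec e+k\omega\,\vec e^{\,\perp}.
\]
In order of increasing threshold, that is, from head to tail, $e$ has the following chores.
\begin{itemize}[leftmargin=*]
\item The \emph{head block}: small chores of mass $A$ at threshold $-r_e-1$ in lane $0$.
\item The \emph{wire}: at each multiple $t$ of $\gamma$ in $[-r_e,r_e]$, small chores of mass $3+\lceil\kappa(g_e(t)-g_e(t-\gamma))\rceil$, with an additional mass $F$ at each of $t=-r_e$ and $t=r_e$. The mass at each threshold is split equally among lanes $1,\dots,K$.
\item $K+1$ large chores at threshold $r_e+1$, one in each lane.
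\item The \emph{tail block}: small chores in lane $0$, of mass $A$ at threshold $r_e+2$ and of mass $A$ at threshold $1/(4\rho)$. The latter part, which lies at $v+\vec e/4$, is the \emph{anchor}.
\end{itemize}
A wire has mass at most $3F$, so each of its lanes has mass at most $3/L$.

\paragraph{Agents.}
The edge $e=(v,z)$ has $K$ \emph{collectors}, the $k$th at $v+\eta\vec e+k\omega\vec e^{\,\perp}$, and one \emph{observer} at $v+2\eta\vec e$. Let $H_e=A+F-\kappa g_e(-r_e)$. Let $\chi_v=1$ if $v$ is an inverter and $\chi_v=0$ otherwise. At each vertex $v$ we place
\[
n_v=\chi_vQ+\sum_{e\text{ leaving }v}2A+\sum_{e\text{ entering }v}H_e
\]
\emph{residents}. The \emph{group} of $v$ consists of its residents and of the collectors and observers of the edges leaving $v$.

The instance has polynomial size, with $Q\le n=O(LQ)$. All positions lie in the triangle with corners $(0,0)$, $(4L,0)$ and $(0,4L)$. Since~\eqref{eq:d} is affine in $a_i$, every $d_i$ is a convex combination of the three functions given by the corners. These take the values $s_j(1\pm O(\eps L^2))$, so the instance has the form required in Theorem~\ref{thm:three}.

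\subsection{Analysis of the Reduction: Overview}
\begin{lemma}\label{lem:grid}
Solving grid circuits is PPAD-hard.
\end{lemma}

Fix any EF1 and fPO allocation $\x$ of our instance. Let $\lambda$ be the least mass of a bundle. The \emph{small mass} of an agent is the total mass of her small chores.

\begin{lemma}\label{lem:mass}
We have $|\lambda-1|=O(L^{17}/n)=O(L^{-55})$. Every agent holds at most one large chore and has small mass at most $\lambda+O(\eps L^2)<2$.
\end{lemma}

In particular, no bundle is empty. Take multipliers that support $\x$, scaled so that the least earning of a resident is $1$. Define $u_i$ by $\ln\beta_i=\eps(u_i+\frac12\|a_i\|^2)$. Taking logarithms in~\eqref{eq:d} gives
\begin{equation}\label{eq:bid}
\beta_id_i(j)=s_j\exp\Big(\eps\big(u_i+\tfrac12\|a_i-b_j\|^2\pm\zeta\big)\Big),\qquad\zeta=O(\eps L^4)=O(L^{-56}).
\end{equation}
The residents of $v$ are identical and all hold chores, so they share one value $u_v$. Put $y_v=u_v/\rho$, and put $\Delta_e=y_v-y_z$ for $e=(v,z)$. We will show that $y$, after clipping, solves the circuit. The first step is that the allocation follows the drawing.

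\begin{lemma}\label{lem:local}
Any two values $y_v$ differ by at most $33L$. Each heap is held by the residents of its vertex. The chores of an edge are held by four classes of agents: the residents of its head, its observer, its collectors, and the residents of its tail. These chores are \emph{ordered}:
\begin{enumerate}[label=(\roman*)]
\item if $j$ is held by an earlier class than $j'$, then the threshold of $j$ is at most that of $j'$;
\item if $j$ is held by a collector of smaller index than the collector holding $j'$, then the lane of $j$ is at most that of $j'$.
\end{enumerate}
\end{lemma}

Define $f_e$ so that the head residents hold small chores of $e$ of total mass $H_e+f_e$. Call $e$ \emph{flooded} if they hold all of its wire except for mass at most $2$, and \emph{dry} if they hold none of its wire. Otherwise $e$ is \emph{regular}. The next lemma shows that a regular edge transmits information in one direction only. The head's share responds to $\Delta_e$, while the tail's share is fixed.

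\begin{lemma}\label{lem:edge}
Every edge $e$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $e$ is not flooded, then $\Delta_e<r_e+\gamma$, the tail residents hold the whole tail block, and neither the observer nor a head resident holds a large chore of $e$.
\item If $e$ is not dry, then $\Delta_e>-r_e-\gamma$, the head residents hold the whole head block, and the tail residents hold none of the wire and at most one large chore of $e$.
\item If $e$ is flooded, then $\Delta_e>r_e-\gamma$ and $f_e\ge F$. If $e$ is dry, then $\Delta_e<-r_e+\gamma$ and $f_e\le-F$.
\item If $\Delta_e\le r_e-\gamma$, then $f_e\le\kappa g_e(\Delta_e)+O(L^6)$. If $\Delta_e\ge-r_e+\gamma$, then $f_e\ge\kappa g_e(\Delta_e)-O(L^6)$.
\end{enumerate}
In particular, since $|\Delta_e|\le33L$, every long edge is regular and has $|f_e|=O(\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:regular}
Every edge is regular.
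\end{lemma}

The observers then force residents at different vertices to earn almost the same amount. This gives one equation per vertex.

\begin{lemma}\label{lem:balance}
Every vertex $z$ satisfies $\big|\chi_zy_z+\sum_{e\text{ entering }z}f_e/\kappa\big|=O(L^{-4})$.
\end{lemma}

Taken alone, the equation of an inverter can have three solutions, and only the middle one is the intended output. The ring excludes the other two.

\begin{lemma}\label{lem:ring}
The vector $(\cl(y_v))_{v\in V}$ satisfies every equation of the circuit with error $O(L^{-3})$.
\end{lemma}

Given $\x$, we can find supporting multipliers by linear programming and evaluate $y$ to accuracy $L^{-3}$ in polynomial time. By Lemma~\ref{lem:ring}, clipping the result gives a solution of the grid circuit. Together with Lemma~\ref{lem:grid}, this proves Theorem~\ref{thm:three}.

\subsection{Analysis of the Reduction: Proofs}
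\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We start from \textsc{Pure-Circuit} and proceed in four steps.

\emph{Gates.} Read a value as $1$ if it is at least $0.9$, as $0$ if it is at most $-0.9$, and as $\bot$ otherwise. Implement NOR by $\cl(-2-4\cdot\frac{y_a+y_b}2)$, using an averager and an inverter. Implement the outputs of PURIFY by $\cl(4y_a+2)$ and $\cl(4y_a-2)$, using two inverters for each. These formulas satisfy the gates even with a small constant error. Indeed, whenever the inputs force a bit, the argument of $\cl$ has the right sign and absolute value at least $1.6$. Also, one of $4y_a+2$ and $4y_a-2$ always has absolute value at least $2$. Use one-input averagers for fan-out, so that inverters have out-degree at most one and averagers have out-degree one or two. Every directed cycle contains an inverter.

\emph{Crossings.} Draw this graph with polynomially many crossings, each of two edges. Replace each crossing by a linear version of the XOR crossover~\cite{McC81}. The incoming edges end in one-input averagers $a$ and $b$, and an averager $s$ computes $(y_a+y_b)/2$. An inverter $a'$ computes $-y_a/2$, and an averager $b''$ with inputs $a',s$ computes $y_b/4$. Two more inverters, with $\theta=4$ and $\theta=1$ and with $\sigma=0$, recover $y_b$. Symmetrically, $b'$, $a''$ and two inverters recover $y_a$. The $4$-cycles $aa'b''s$ and $bb'a''s$ share only $s$. So the gadget has a planar drawing with $a,b,a'',b''$ in this order on the outer face, as a crossing requires. Every path out of the gadget passes through an inverter.

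\emph{The ring.} Take a planar polygonal drawing in which all vertices and bends have distinct horizontal coordinates. Draw a horizontal segment below it, raise a thin vertical spike from the segment to each inverter, and join the two ends of the segment underneath. Orient this simple closed curve. It passes through every inverter, avoids the averagers, and crosses each edge an even number of times. At each crossing put an inverter with $\theta=1$ and $\sigma=0$. With the curve as the ring, we have a planar graph of maximum degree four.

\emph{The grid.} Subdivide each edge twice, draw the resulting simple graph on a grid, and make every grid point on an edge a vertex. The vertices added in this step become one-input averagers if they lie on signal edges. On the ring, one of them becomes the relay and the rest become inverters without input. The averagers induce an acyclic graph, and each has an incoming and an outgoing edge. So each lies on a path from the ring to the ring, and the graph is strongly connected. Choose $L$ at least the number of vertices and the side of the grid.

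In a solution, each edge from the first step is simulated by a chain of one-input averagers, pairs of inverters and crossover gadgets. Each element of the chain reproduces its input with error $O(L^{-2})$ per vertex it contains. The total error is $O(1/L)$, so the labels solve the \textsc{Pure-Circuit} instance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Since $|E|\le2L$, there are $O(L^{17})$ large chores, and the small chores have total mass $n\pm O(L^{17})$. Averaging gives $\lambda\le1+O(L^{17}/n)$. All disutilities are $s_j(1\pm O(\eps L^2))$. So by EF1, each bundle has mass at most $\lambda+O(\eps L^2)$ after one chore is removed. This excludes two large chores in a bundle and gives the bound on small mass. Summing that bound over all agents yields $n-O(L^{17})\le n\lambda+O(n\eps L^2)$, and $n\eps L^2=O(L^{15})$.
\end{proof}

We record three consequences of~\eqref{eq:bid}. Call $u_i+\frac12\|a_i-b_j\|^2$ the \emph{bid} of $i$ on $j$. The bid of a chore's owner exceeds any other bid on it by at most $2\zeta$. First, adding two such inequalities gives
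\begin{equation}\label{eq:mono}
\langle a_i-a_h,\,b_j-b_{j'}\rangle\ge-4\zeta\qquad\text{for }j\in\x_i,\ j'\in\x_h.
\end{equation}
Second, an agent $i$ in the group of $v$ is within $2\eta$ of $v$. Comparing her with a resident, on one chore of each, gives $|u_i-u_v|=O(\eta L)$. Hence
\begin{equation}\label{eq:group}
\text{every member of the group of $v$ bids }\rho y_v+\tfrac12\|v-b_j\|^2\pm O(L^{-8})\text{ on chore }j.
\end{equation}
Third, on a chore of $e$ with threshold $t$, the bids of the tail group exceed those of the head group by $\rho(\Delta_e-t)\pm O(L^{-8})$. Since $\rho\gamma=L^{-7}$,
\begin{equation}\label{eq:thr}
\text{the tail group can hold it only if }t>\Delta_e-\gamma,\text{ and the head group only if }t<\Delta_e+\gamma.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Suppose two values differ by more than $33L$. Then some nonempty $U\subsetneq V$ has $y_v-y_{v'}>33$ for all $v\in U$ and $v'\notin U$. Let the \emph{home} of a heap, head block or tail block be its vertex, head or tail, respectively. The home is the nearest vertex. So by~\eqref{eq:group}, the groups in $U$ hold no chore whose home is outside $U$.

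Some short edge joins a vertex $v\in U$ to a vertex $v'\notin U$, in either direction. It carries chores of mass $A$ with home $v$ and $|t|\le32$. On these, every group in $U$ bids at least $\rho-O(L^{-8})$ more than the residents of $v'$, so no group in $U$ holds them. The chores with home in $U$ have mass at most $\sum_{v\in U}n_v$, and all wires together have mass $O(LF)$. The groups in $U$ therefore have small mass at most $\sum_{v\in U}n_v-A+O(LF)$. But all residents except $O(L^{17})$ have no large chore, and so have small mass at least $\lambda$. By Lemma~\ref{lem:mass}, the residents in $U$ have small mass at least $\sum_{v\in U}n_v-O(L^{17})$. This contradicts $A=L^{18}$.

So the terms $\rho y_v$ in~\eqref{eq:group} differ by $O(1/L)$. It follows that heaps and anchors go to the group of their home. Every other chore lies within $O(1/L)$ of the midpoint of its edge, and goes to the group of an endpoint.

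Let $e$ leave $v$. The non-residents in the group of $v$ have total small mass $O(K)<A$, so some resident holds a chore of the anchor of $e$. Let $j$ be held by a collector or the observer of $e$. Then $\|b_j-v\|\le1$. As $K\omega=\eta/L$, applying~\eqref{eq:mono} to these two chores gives $\langle\vec e,b_j-v\rangle\ge\frac14-O(1/L)$. For the heap of $v$ and the chores of other edges at $v$, this inner product is at most $K\omega$. Hence the collectors and the observer of $e$ hold only chores of $e$. This proves the claims on who holds each chore.

Along $\vec e$, the four classes have coordinates $1,2\eta,\eta,0$. A violation of (i) would make the left side of~\eqref{eq:mono} at most $-\eta\rho\gamma+(K\omega)^2=-L^{-16}+L^{-20}$. A violation of (ii) would make it at most $-\omega^2=-L^{-52}$. Both are less than $-4\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
All bounds on $\Delta_e$ follow from~\eqref{eq:thr}. If $e$ is not flooded, the tail group holds a wire chore. If $e$ is not dry, the head group holds one. If $e$ is flooded, the head group holds one with threshold $r_e$. If $e$ is dry, the tail group holds one with threshold $-r_e$. We turn to the other claims.

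(i) Suppose the observer or a head resident holds a chore of $e$ with threshold above $r_e$. By the ordering, these two classes hold the whole wire. The observer has small mass below $2$, so $e$ is flooded, a contradiction. Thus the large chores and the tail block go to collectors and tail residents. The collectors hold at most $K$ of the $K+1$ large chores, so a tail resident holds one. By the ordering, the collectors hold none of the tail block.

(ii) A head resident holds a wire chore, so by the ordering the head residents hold the whole head block. If a tail resident held a wire chore, the collectors could hold only wire chores. This is impossible because $K\lambda>3F$.

Now suppose the tail residents hold at least two large chores of $e$. Then the collectors hold none of the tail block, and some number $q\ge1$ of them have no large chore. These $q$ collectors hold only wire chores. By the ordering, neither the observer nor a head resident holds a large chore of $e$. So the tail residents hold exactly $q+1$ of them. Each of the $q$ collectors has mass at least $\lambda$, and a lane of the wire has mass at most $3/L$. So at least three lanes lie strictly between her lowest and her highest lane. By Lemma~\ref{lem:local}(ii), no collector holds the large chores in these lanes, and the lanes are distinct for distinct collectors. Hence $3q\le q+1$, a contradiction.

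(iii) If $e$ is flooded, the head residents hold the head block and wire mass at least $2F+\kappa(g_e(r_e)-g_e(-r_e))$. So $f_e\ge F$. If $e$ is dry, then by the ordering they hold no chore of $e$ outside the head block. So $f_e\le A-H_e\le-F$.

(iv) By~\eqref{eq:thr}, the head residents hold every chore of $e$ with $t\le\Delta_e-\gamma$ and none with $t\ge\Delta_e+\gamma$. The wire masses telescope, and the wire has $O(L^6)$ thresholds. If $\Delta_e\le r_e-\gamma$, the head residents hold nothing with $t\ge r_e$, so
\[
H_e+f_e\le A+F+\kappa\big(g_e(\Delta_e+\gamma)-g_e(-r_e)\big)+O(L^6).
\]
If $\Delta_e\ge-r_e+\gamma$, they hold everything with $t\le-r_e$, so
\[
H_e+f_e\ge A+F+\kappa\big(g_e(\Delta_e-2\gamma)-g_e(-r_e)\big).
\]
Both claims follow, since $g_e$ is $2$-Lipschitz and $\kappa\gamma=L^5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $S_z$ be the total small mass of the residents of $z$. Define $f'_e$ so that the tail residents hold small chores of $e$ of mass $2A+f'_e$. By Lemma~\ref{lem:local},
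\begin{equation}\label{eq:count}
S_z-n_z=\sum_{e\text{ entering }z}f_e+\sum_{e\text{ leaving }z}f'_e.
\end{equation}
By Lemma~\ref{lem:edge}, $f'_e\ge0$ unless $e$ is flooded, and $f'_e\le0$ unless $e$ is dry. Put $\Lambda=Q(\lambda-1)$, so that $n_z\lambda=n_z+\chi_z\Lambda\pm O(1)$. Let $e(z)$ be the short edge entering $z$, and recall that long edges are regular with $|f_e|=O(\kappa)$. We have two bounds.
\begin{enumerate}[label=(\alph*)]
\item If no edge leaving $z$ is flooded, then $f_{e(z)}\le\chi_z\Lambda+O(L^{14})$. This follows from~\eqref{eq:count} and $S_z\le n_z\lambda+O(n_z\eps L^2)$.
\item If no edge leaving $z$ is dry and $e(z)$ is not flooded, then $f_{e(z)}\ge\chi_z\Lambda-O(L^{14})$. Indeed, the residents of $z$ then hold at most four large chores, so $S_z\ge(n_z-4)\lambda$.
\end{enumerate}

If $\Lambda\le F/2$, no edge is flooded. A flooded edge is short and has $f_e\ge F=L^{15}$, so by (a) another flooded edge leaves its head. Repeating this gives a cycle of flooded edges, along which $y$ strictly decreases. That is impossible. In the same way, (b) shows that if $\Lambda\ge-F/2$, no edge is dry.

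It remains to prove $|\Lambda|\le F/2$. Suppose $\Lambda<-F/2$, so that no edge is flooded. By (a), each ring edge entering an inverter has $f_e<-F/4$, and hence $\Delta_e<-29$ by Lemma~\ref{lem:edge}(iv). There are at least three such edges. The one remaining ring edge has $\Delta_e<31$ by Lemma~\ref{lem:edge}(i). But the values $\Delta_e$ sum to zero around the ring, a contradiction.

Suppose $\Lambda>F/2$, so that no edge is dry. Each ring edge entering an inverter is flooded or, by (b), has $f_e>F/4$. In both cases $\Delta_e>29$. The remaining ring edge has $\Delta_e>-31$, and again the sum is not zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $\ell_v$ be the least earning of a resident of $v$, so $\min_v\ell_v=1$. Each vertex has a resident without a large chore. By~\eqref{eq:bid} and Lemmas~\ref{lem:mass} and~\ref{lem:local}, $\ell_v=\exp(\eps u_v)(1\pm O(L^{-55}))$. Since the $u_v$ differ by $O(1/L)$, we get $|u_v|=O(L^5)$ for all $v$. In particular, every small chore pays at most $2\tau$.

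Consider an edge $e=(v,z)$ with observer $o$. Since $e$ is regular, $o$ holds only wire chores. We claim that their thresholds are at most $\Delta_e+2\gamma$. Suppose she holds one with threshold $t>\Delta_e+2\gamma$. Then $t-\gamma>-r_e$ by Lemma~\ref{lem:edge}(ii), so the wire has mass at least $3$ at threshold $t-\gamma$. The head residents hold none of this mass by~\eqref{eq:thr}. The collectors and tail residents hold none of it by the ordering. So $o$ holds all of it, which contradicts Lemma~\ref{lem:mass}.

By the claim, a resident of $z$ bids at most $3\rho\gamma$ more than $o$ on each chore of $\x_o$. Take a resident of $z$ without a large chore. Her EF1 condition towards $o$ gives
\[
\ell_z\le(1+O(\eps\rho\gamma))\,\p(\x_o)+2\tau.
\]
By~\eqref{eq:group}, the EF1 condition of $o$ towards the least-earning resident of $v$ gives
\[
\p(\x_o)\le(1+O(\eps\rho\gamma))\,\ell_v+2\tau.
\]
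So $\ell_z\le(1+O(L^{-67}))\ell_v$ on every edge. By strong connectivity, $\ell_z=1\pm O(L^{-66})$ for all $z$.

We now compute in two ways the total payment $P_z$ of the small chores held by the residents of $z$. These residents are identical. So by EF1, each earns at most $\ell_z+2\tau$ from small chores. All but at most four have no large chore and earn at least $\ell_z$ from small chores. Hence $P_z=n_z\ell_z\pm O(1)=n_z\pm O(L^6)$.

On the other hand, by~\eqref{eq:bid} a heap chore pays $\tau\exp(\eps(u_z\pm\zeta))$. The residents' other small chores have total mass $O(A)$, and each pays $\tau\exp(\eps(u_z\pm1))$. Hence $P_z=\exp(\eps u_z)(S_z\pm O(1))$. Comparing the two expressions, and using $|u_z|=O(L^5)$,
\[
S_z-n_z=-\chi_zQ\eps u_z\pm O(L^6)=-\chi_z\kappa y_z\pm O(L^6).
\]
All edges are regular, so every $f'_e$ in~\eqref{eq:count} is zero. Dividing by $\kappa=L^{10}$ finishes the proof.
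\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
Let $\phi_e=f_e/\kappa$. By Lemmas~\ref{lem:local}--\ref{lem:balance}, short edges have $|\Delta_e|\le31$, and there is $\xi=O(L^{-4})$ such that
\begin{itemize}[leftmargin=*]
\item $\phi_e\le g_e(\Delta_e)+\xi$, unless $e$ is short and $\Delta_e>29$;
\item $\phi_e\ge g_e(\Delta_e)-\xi$, unless $e$ is short and $\Delta_e<-29$;
\item $|\chi_zy_z+\sum_{e\text{ entering }z}\phi_e|\le\xi$ for every $z$.
\end{itemize}
These facts imply that the value of the relay is within $2\xi$ of that of its predecessor. Now let $z$ be an inverter with ring predecessor $v$, and put $t=y_z-y_v$. A signal edge entering $z$ is long, so it has $|\phi_e|\le1+\xi$. As $\psi$ is odd,
\begin{equation}\label{eq:ring}
y_z\le\psi(t)+1.5\ \text{ if }t\le29,\qquad y_z\ge\psi(t)-1.5\ \text{ if }t\ge-29.
\end{equation}

\emph{Step 1: $|y|\le12$ on the ring.} If $t\le10$, then $y_v=y_z-t\le\psi(t)-t+1.5\le11.5$, because $\psi(t)-t\le10$ on $[-31,10]$. So $y_v>11.5$ forces $y_z>y_v+10$. If the maximum of $y$ on the ring exceeded $12$, the next inverter after a maximizer would have a still larger value. The lower bound is symmetric. Thus $|t|\le24$, and both parts of~\eqref{eq:ring} apply.

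\emph{Step 2: $|t|\le10$ at every inverter.} If $t>10$, then~\eqref{eq:ring} gives $y_z\le2(y_z-y_v-10)+1.5$, so $2y_v\le y_z-18.5\le-6.5$. Together with the symmetric statement, this shows
\[
y_v\ge-2\ \Longrightarrow\ t\le10\text{ and }y_z\le1.5,\qquad
y_v\le2\ \Longrightarrow\ t\ge-10\text{ and }y_z\ge-1.5.
\]
So each inverter turns either of the bounds $y\ge-2$ and $y\le2$ into the other, with room to spare. At least one of them holds at the relay. We follow it once around the ring. Since the number of inverters is odd, the other bound also holds at the relay. Both bounds then propagate to every ring vertex, and $|t|\le10$ at every inverter.

\emph{Step 3: inverters.} By Step 2, each ring edge entering an inverter $z$ has $|\phi_e|\le\xi$. Hence $|y_z|\le1+3\xi$. If $z$ has an input $a$, then $|y_z-T(y_z)|\le3\xi$, where
\[
T(s)=\cl\Big(\frac{\sigma-\theta y_a+\theta s}{\theta+1}\Big).
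\]
The map $T$ is a contraction with ratio at most $4/5$, and its fixed point is $\cl(\sigma-\theta y_a)$. So $y_z$ is within $15\xi$ of this value.

\emph{Step 4: averagers.} Take the averagers in topological order, and suppose the inputs of $z$ have values in $[-2,2]$. If $y_z>3$, every edge entering $z$ has $\phi_e\le-1+\xi$, which contradicts the equation at $z$. Similarly $y_z\ge-3$. So these edges have $|\Delta_e|\le5$ and $\phi_e=\Delta_e\pm\xi$, and $y_z$ is within $2\xi$ of the mean of its inputs. By induction, all values satisfy $|y_v|\le1+O(L\xi)\le2$. Clipping therefore moves each value by $O(L^{-3})$, and the lemma follows.
\end{proof}

\section{wEF1 and fPO Allocations for Rank-Two Instances}
We now show that the rank in Theorem~\ref{thm:three} cannot be lowered, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

\begin{theorem}\label{thm:two}
For every instance of rank at most two, with arbitrary weights, a wEF1 and fPO allocation can be computed in strongly polynomial time, using $O(nm\log(n+m))$ arithmetic operations.
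\end{theorem}

\subsection{Algorithm Description}
A chore that costs some agent nothing can be set aside and given to her at the end. This changes nobody's own disutility and makes no bundle cheaper, so it preserves fPO and wEF1. We may therefore assume that all disutilities are positive.

Scale each $d_i$ so that $d_i(M)=1$. The functions then lie on a segment whose ends $d,d'$ are two of them, say $d_i=(1-\mu_i)d+\mu_id'$. Sort the agents by increasing $\mu_i$ and the chores by increasing $\nu_j=d(j)/d'(j)$. For $i<n$, the ratio
\[
q_i(j):=\frac{d_i(j)}{d_{i+1}(j)}=\frac{(1-\mu_i)\nu_j+\mu_i}{(1-\mu_{i+1})\nu_j+\mu_{i+1}}
\]
is nondecreasing in $j$, since its derivative in $\nu_j$ has the sign of $\mu_{i+1}-\mu_i$. If $m\le n$, give chore $j$ to agent $j$. This is wEF1, and it is supported by multipliers with $\beta_{i+1}=\beta_iq_i(\min\{i,m\})$. From now on, $m>n$. We append dummy chores $m+1,m+2,\dots$ of infinite disutility, and set $q_i(j)=q_i(m)$ for $j>m$ and $q_n\equiv1$.

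\paragraph{States.}
A \emph{state} at stage $i\in[n+1]$ is a pair $(c,\beta)$. It records that chores $1,\dots,c$ are taken and that agent $i$ has multiplier $\beta>0$. For $i\le n$, the interval $(c,k]=\{c+1,\dots,k\}$ \emph{fits} this state if
\[
\beta d_i^-((c,k])\le w_i\le\beta d_i((c,k]).
\]
In that case each state $(k,\beta')$ at stage $i+1$ with $q_i(k)\le\beta'/\beta\le q_i(k+1)$ is a \emph{successor} of $(c,\beta)$. The \emph{greedy successor} is $(k,\beta q_i(k))$ for the least $k$ with $\beta d_i((c,k])\ge w_i$. This interval fits, as one sees by removing chore $k$.

A state is \emph{high} if following greedy successors to stage $n+1$ ends with $c\ge m$. Otherwise it is \emph{low}. A state and its greedy successor have the same label.

\paragraph{Links.}
A \emph{link} is a set of states at one stage, of the form $\{c\}\times[\beta',\beta]$ or $\{c,c+1\}\times\{\beta\}$. It is \emph{split} if one of its two ends is high and the other is low. Algorithm~\ref{alg} carries a split link through all stages and then reads off an allocation. In it, $d_{\min}$ and $d_{\max}$ are the extreme disutilities of real chores.

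\begin{algorithm}[h]
\caption{wEF1 and fPO for rank two (sorted, positive disutilities, $m>n$)}\label{alg}
\begin{algorithmic}[1]
\State $Z_1\gets\{0\}\times\big[\,w_1/d_1(M),\ (\max_iw_i/d_{\min})(d_{\max}/d_{\min})^n\,\big]$
\For{$i=1$ to $n$}
\State $Z_{i+1}\gets$ a split link consisting of successors of states in $Z_i$\Comment{Lemma~\ref{lem:link}}
\EndFor
\State $(c_n,\beta_{n+1})\gets$ the high end of $Z_{n+1}$
\For{$i=n$ down to $1$}
\State $(c_{i-1},\beta_i)\gets$ a state in $Z_i$ that has $(c_i,\beta_{i+1})$ as a successor
\EndFor
\State\Return $\x_i=(c_{i-1},c_i]$ for all $i$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg}}
\begin{lemma}\label{lem:link}
For every split link $Z$ at stage $i\le n$, there is a split link at stage $i+1$ all of whose states are successors of states in $Z$.
\end{lemma}
\begin{proof}
Let $I_k$ be the set of multipliers $\alpha$ such that $(k,\alpha)$ is a successor of a state in $Z$. Each $I_k$ is an interval, possibly empty, since it is the product of an interval of multipliers and $[q_i(k),q_i(k+1)]$. Let $X_0$ and $X_1$ be the greedy successors of the ends of $Z$, with first coordinates $k_0\le k_1$. For each $k$ with $k_0\le k<k_1$ we find a point $\alpha_k\in I_k\cap I_{k+1}$.

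\emph{Case 1: $Z=\{c\}\times[\beta',\beta]$.} Here $\beta'd_i((c,k])<w_i\le\beta d_i((c,k])$. So $b=w_i/d_i((c,k])$ lies in $[\beta',\beta]$. Both $(c,k]$ and $(c,k+1]$ fit $(c,b)$, and we take $\alpha_k=b\,q_i(k+1)$.

\emph{Case 2: $Z=\{c,c+1\}\times\{\beta\}$.} We may take $X_0$ to come from $(c,\beta)$ and $X_1$ from $(c+1,\beta)$. For $k_0\le k<k_1$ we have $\beta d_i((c+1,k])<w_i\le\beta d_i((c,k])$, so $(c,k]$ fits $(c,\beta)$. Also, $(c+1,k_1]$ fits $(c+1,\beta)$. We take $\alpha_k=\beta q_i(k+1)$.

Now consider the sequence
\[
X_0,\ (k_0,\alpha_{k_0}),\ (k_0+1,\alpha_{k_0}),\ (k_0+1,\alpha_{k_0+1}),\ \dots,\ (k_1,\alpha_{k_1-1}),\ X_1,
\]
which is just $X_0,X_1$ if $k_0=k_1$. Any two consecutive terms are the ends of a link consisting of successors of states in $Z$. Since $X_0$ and $X_1$ have different labels, one of these links is split.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
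The link $Z_1$ is split. From its smaller multiplier, the greedy run gives all of $M$ to agent $1$. From its larger multiplier, it gives each agent one chore and ends at $n<m$. By Lemma~\ref{lem:link}, the algorithm reaches a split link at stage $n+1$. Such a link must be $\{m-1,m\}\times\{\beta\}$. Hence $0=c_0<c_1<\dots<c_n=m$, and $\x$ allocates exactly the real chores.

For $i<n$ we have $q_i(c_i)\le\beta_{i+1}/\beta_i\le q_i(c_i+1)$. Since $q_i$ is nondecreasing, $\beta_id_i(j)\le\beta_{i+1}d_{i+1}(j)$ for $j\le c_i$, and the reverse inequality holds for $j>c_i$. So for $j\in\x_i$, the function $h\mapsto\beta_hd_h(j)$ is minimized at $h=i$. Thus the multipliers support $\x$. Each $\x_i$ fits its state, so $\x$ is wEF1 and fPO by Lemma~\ref{lem:support}.

All states considered have $c\le m+n<2m$. So the sequence in Lemma~\ref{lem:link} has length $O(m)$, and one label takes $O(m)$ operations to evaluate. Binary search finds a split link with $O(m\log m)$ operations. A backward step either tests two states, or intersects a constant number of intervals and takes an endpoint. Each multiplier is a product of $O(n)$ factors of polynomial encoding length. This gives the claimed running time.
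\end{proof}

\section{Discussion}
Measured by rank, finding a wEF1 and fPO allocation of chores changes from strongly polynomial to PPAD-complete between two and three. The two algorithms of~\cite{GMQ24} fall on opposite sides of this boundary. Two chore types are easy because of their low rank, whereas low rank does not explain why three agent types are easy.

Three questions remain. First, our proof uses supporting multipliers throughout, so it does not settle EF1 with integral PO at rank three. Second, the three types in our instances nearly coincide, so any EF1 allocation is close to efficient. We do not know how much approximation is needed to make constant rank tractable in general. Third, the instances are of polynomial but enormous size, and a more economical reduction would give stronger fine-grained lower bounds.

\end{document}
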